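# A Zero–One Law for Gradient Temporal-Difference Learning in Singular Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for gradient temporal-difference (GTD) learning usually assume that the feature interaction matrix (FIM) is nonsingular, or else regularize or constrain the algorithm. We determine when the unmodified stochastic iterates converge if the FIM is singular. For linear stochastic approximation with a convergent mean ODE, we attach to each equilibrium a *noise order*, and we show that it governs almost sure convergence. For GTD2 with noisy rewards and a solvable projected Bellman equation, the iterates converge almost surely if $\sum_k\alpha_k^3<\infty$ and are almost surely unbounded otherwise. For generic rewards, every linear method that targets the exact TD solution has a finite threshold of this kind, unless its ODE already fails to converge. We also construct one MDP on which TD(0), GTD2, TDC and every other exact method of their form diverge exponentially, with probability one, for every constant step size.

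## 1 Introduction

Off-policy temporal-difference (TD) learning with linear features can diverge [1, 2]. GTD, GTD2 and TDC [3, 4] were designed to prevent this by giving the mean update a stable ODE. Their classical guarantees require one matrix, the FIM, to be nonsingular. Under that assumption, each problem also has a range of stable constant step sizes [5].

Na and Lee [6] drew attention to the singular case. They proposed R-GTD, which always has a unique limit at the price of a bias. For GTD2 itself they describe only the affine set of solutions, and they leave the individual stochastic trajectories uncharacterized. Yu [7] allows a singular FIM but mostly confines the iterates to bounded sets. Wang and Bertsekas [8] showed that simulation error can destabilize iterative solvers for singular systems. These works leave open when GTD2 converges in the singular regime, and whether some unbiased method could replace regularization. Appendix G gives a detailed comparison.

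The ODE cannot answer these questions, because the ODE of GTD2 always converges. The answer lies in a feedback loop of sampling noise. The null-space component of the parameter has no effect on the mean update, but it changes the sampled TD error. This gives the auxiliary variable a variance of order $\alpha_k$, which returns to the null space as a variance of order $\alpha_k^3$ per step. No restoring force acts there, so these contributions accumulate.

Our contributions are as follows.

**(a)** We prove an almost sure convergence criterion for linear stochastic approximation with a possibly singular mean matrix. It depends on an exponent computed by linear algebra (Theorem 3.2).

**(b)** We compute the exponent of GTD2 on every singular problem (Theorem 4.1). It is 3 whenever the projected Bellman equation is solvable. Above the threshold, noisy rewards make the iterates unbounded almost surely. In deterministic realizable problems with a one-dimensional null space, the same feedback instead drives GTD2 to the true value function.

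**(c)** We show that the instability is shared by all exact linear methods, even with vanishing step sizes (Theorem 5.2). For constant step sizes we give a single counterexample to a class containing TD(0), GTD2 and TDC (Theorem 5.3). We also show that GTD2 can diverge along one trajectory of a two-state MDP (Proposition 5.4).

## 2 Preliminaries

### 2.1 Markov decision process

Consider a finite MDP with discount $\gamma\in(0,1)$, a target policy $\pi$, and a behavior policy $\beta$ that is positive wherever $\pi$ is. The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times q}$ has full column rank. The state distribution $d$ is positive, and $D=\operatorname{diag}(d)$. We write $P^\pi$, $R^\pi$ and $V^\pi$ for the transition matrix, expected reward and value function of $\pi$.

As in [4, 6], samples are i.i.d., with $s_k\sim d$, $a_k\sim\beta(\cdot|s_k)$ and $s_k'\sim P(\cdot|s_k,a_k)$. The reward $r_k$ is bounded and may be random. We call the rewards *noisy* if $r_k$ is nonconstant given each transition.

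Put $\phi_k=\phi(s_k)$, $\phi_k'=\phi(s_k')$ and $\rho_k=\pi(a_k|s_k)/\beta(a_k|s_k)$. We allow either of the usual conventions

$$x_k=\phi_k-\gamma\rho_k\phi_k'\qquad\text{or}\qquad x_k=\rho_k(\phi_k-\gamma\phi_k').$$

The TD error is $\delta_k(\theta)=\rho_kr_k-x_k^\top\theta$. Define

$$M=\Phi^\top D(\gamma P^\pi-I)\Phi=-\mathbb E[\phi_kx_k^\top],\qquad B=\Phi^\top D\Phi,\qquad b=\Phi^\top DR^\pi .$$

The matrix $M$ is the FIM. The projected Bellman equation (PBE) is $M\theta+b=0$.

### 2.2 Review of GTD2

For a step-size ratio $\eta>0$, GTD2 is

$$\theta_{k+1}=\theta_k+\alpha_kx_k\phi_k^\top\lambda_k,\qquad \lambda_{k+1}=\lambda_k+\eta\alpha_k\big(\delta_k(\theta_k)-\phi_k^\top\lambda_k\big)\phi_k .$$

It aims at the minimizers of the mean-square projected Bellman error,

$$\Theta=\{\theta: M^\top B^{-1}(M\theta+b)=0\}.$$

This set is a translate of $\ker M$. The vector $\lambda^*=B^{-1}(M\theta+b)$ is the same for all $\theta\in\Theta$, and it vanishes exactly when the PBE is solvable.

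### 2.3 Linear stochastic approximation

A *linear method* is a recursion

$$z_{k+1}=z_k+\alpha_k(A_kz_k+g_k),\qquad z_k\in\mathbb R^n,\tag{1}$$

where $z_0$ is deterministic and $(A_k,g_k)$ are bounded and i.i.d. with mean $(A,g)$.

**Assumption 2.1.** The step sizes are deterministic, positive and nonincreasing, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^m<\infty$ for some integer $m$.

This covers $\alpha_k=\alpha_0(k+1)^{-a}$ for all $a\in(0,1]$. We set $\sum_k\alpha_k^\infty:=0$.

**Assumption 2.2.** Every solution of $\dot z=Az+g$ converges.

The set of equilibria $\mathcal E=\{z:Az+g=0\}$ is then a nonempty affine space.

## 3 Noise order and the zero–one law

We first make (1) homogeneous. Put

$$y_k=\begin{pmatrix}z_k\\1\end{pmatrix},\qquad H_k=\begin{pmatrix}A_k&g_k\\0&0\end{pmatrix},\qquad H=\mathbb EH_k,\qquad W_k=H_k-H,$$

so that $y_{k+1}=(I+\alpha_kH_k)y_k$. Let $\mathcal W$ be the support of $W_k$.

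Under Assumption 2.2 the limit $\Pi=\lim_{\tau\to\infty}e^{\tau H}$ exists. It is a projection onto $\ker H$ with $\Pi H=H\Pi=0$. Hence $\Pi y_k$ is a martingale. Define $H$-invariant subspaces by

$$U_0=\ker\Pi,\qquad U_{i+1}=\{y: WH^my\in U_i\ \text{ for all } W\in\mathcal W,\ m\ge0\}.$$

**Definition 3.1.** The *noise order* of $z\in\mathcal E$ is

$$j(z)=1+\min\{i\ge1:(z,1)\notin U_i\}\in\{2,3,\dots,\infty\}.$$

We write $j_*=\min_{z\in\mathcal E}j(z)$.

Thus $j(z)-1$ is the least number of noisy updates, separated by the mean flow, through which $z$ can produce motion along $\mathcal E$.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following hold for every $z_0$.*

*(a) If $\sum_k\alpha_k^{j_*}<\infty$, then $z_k$ converges almost surely to a random point of $\mathcal E$. Its mean is the limit of the ODE started at $z_0$.*

*(b) Almost surely, either $\sup_k\|z_k\|=\infty$, or $z_k$ converges to a point $z_\infty\in\mathcal E$ with $\sum_k\alpha_k^{j(z_\infty)}<\infty$.*

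*In particular, suppose all equilibria have the same order $j$. Then the iterates converge almost surely if $\sum_k\alpha_k^j<\infty$, and are almost surely unbounded otherwise.*

The proof is in Appendix B. If $A$ is nonsingular, then $\Pi W=0$ for all $W\in\mathcal W$, so $j_*=\infty$ and every schedule in Assumption 2.1 gives convergence. This applies to R-GTD on every problem, since its ODE has a unique globally stable equilibrium [6].

## 4 Convergence of GTD2 in the singular regime

Define

$$j=\begin{cases}2&\text{if }\ \mathbb P\big((v^\top x_k)(\phi_k^\top\lambda^*)\ne0\big)>0\ \text{ for some } v\in\ker M,\\ 3&\text{otherwise.}\end{cases}$$

In particular, $j=3$ whenever the PBE is solvable.

**Theorem 4.1.** *Let $M$ be singular, let $\eta>0$, and let Assumption 2.1 hold. From every initialization, GTD2 behaves as follows.*

*(a) If $\sum_k\alpha_k^j<\infty$, then $\theta_k$ converges almost surely to a random point of $\Theta$. Its mean is the Euclidean projection of $\theta_0$ onto $\Theta$.*

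*(b) If $\sum_k\alpha_k^j=\infty$ and the rewards are noisy, then $\sup_k\|\theta_k\|=\infty$ almost surely. For arbitrary rewards, the only alternative is convergence to one exceptional point determined by the problem.*

*(c) Suppose $\dim\ker M=1$, $V^\pi=\Phi\theta^\pi$, and $\delta_k(\theta^\pi)=0$ almost surely. If $\sum_k\alpha_k^3=\infty$, then $\theta_k\to\theta^\pi$ almost surely.*

The proof is in Appendix C. Take $\alpha_k=\alpha_0(k+1)^{-a}$, noisy rewards and a solvable PBE. If $M$ is nonsingular, GTD2 converges for all $a\in(0,1]$. If $M$ is singular, it converges exactly when $a>1/3$.

The condition $\delta_k(\theta^\pi)=0$ in (c) holds under the second convention for $x_k$ when the dynamics, rewards and target policy are deterministic. With a singular FIM, estimators built from $M$, $B$ and $b$ cannot in general identify $\theta^\pi$ [9]. Part (c) is consistent with this, because the fluctuations select the limit.

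## 5 Divergence of exact methods

### 5.1 Vanishing step sizes

Fix the MDP, policies and features, and let $d$ vary. Consider a method (1) in which $(A_k,g_k)$ is computed from a fixed number of fresh samples by a rule that does not involve $d$. The first $q$ coordinates of $z$ form $\theta$. The means $A(d)$ and $g(d)$ are polynomial in $d$, and the support of $H_k$ is the same for all $d>0$.

**Definition 5.1.** The method is *exact* if, for all $d$ in some nonempty open subset of the simplex, $A(d)$ is invertible and the $\theta$-part of $-A(d)^{-1}g(d)$ solves the PBE.

TD(0), GTD, GTD2 and TDC are exact, as are their minibatch versions. R-GTD is in general not exact.

Call $d_0>0$ *essentially singular* if the PBE has no solution that depends continuously on $d$ in a neighborhood of $d_0$. If $M(d_0)$ is singular, this holds for all $R^\pi$ outside a proper subspace, because $b$ is then outside the range of $M(d_0)$.

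**Theorem 5.2.** *Let $d_0$ be essentially singular, and let an exact method satisfy Assumption 2.2 at $d_0$. Then every equilibrium has order at most $n+2$. Consequently, under Assumption 2.1, the condition $\sum_k\alpha_k^{n+2}=\infty$ implies $\sup_k\|z_k\|=\infty$ almost surely, from every initialization.*

The proof is in Appendix D. Thus a linear method that converges at $d_0$ for all polynomial schedules, and whose ODE converges there, cannot be exact on any open set of distributions, however well conditioned.

### 5.2 One counterexample for all constant step sizes

We attach a random direction to the two-state example of Tsitsiklis and Van Roy [2]. This is the only MDP in the paper with an infinite state space.

- The states are pairs $(\ell,u)$, with $\ell\in\{1,2\}$ and $u$ a unit vector in $\mathbb R^q$, where $q=200$. The feature vector is $\ell u$.
- The action *go* leads to $(2,u)$. The action *reset* leads to $(1,u')$ with $u'$ uniform.
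- The target policy always takes *go*. The behavior policy is uniform.
- All rewards are zero, and $\gamma=5/6$.

We sample from the stationary behavior distribution, which is uniform. The value function is zero, hence representable, and $\rho_k\le2$. If $\ell$ has probabilities $(d_1,d_2)$ and $u$ is uniform, then

$$M=\tfrac{2}{3q}(d_1-d_2)I.$$

So $M=0$ under uniform sampling. The *two-state problem* is the same MDP with $u$ replaced by the scalar $1$.

A *feature-driven* method stores $p$ vectors as the rows of $Z_k\in\mathbb R^{p\times q}$, the first being $\theta_k$. At each step it adds $\alpha_k(c\,\phi_k+c'\rho_k\phi_k')$ to each stored vector. The scalars $c,c'$ are linear functions of the reward and of the inner products of $\phi_k$ and $\rho_k\phi_k'$ with the stored vectors. Their coefficients may depend on the row, on $\rho_k$ and on the Gram matrix of $(\phi_k,\rho_k\phi_k')$, and on nothing else.

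TD(0), GTD2 and TDC are feature-driven for every step-size ratio. Each is exact on the two-state problem.

**Theorem 5.3.** *Consider a feature-driven method that is exact on the two-state problem with unit rewards, and run it on the MDP above. There is a nonzero $w\in\mathbb R^p$, depending only on the method, such that $X_k=Z_k^\top w$ has the following properties whenever $X_0\neq0$. For TD(0) and GTD2 one can take $X_k=\theta_k$.*

*(a) For every constant step size $\alpha>0$,*

$$\liminf_{k\to\infty}\frac1k\log\|X_k\|>0\quad\text{almost surely.}$$

*(b) For each $\alpha$ there is $\varepsilon>0$ such that (a) persists under every state distribution with density at most $1+\varepsilon$ relative to the uniform one. These include distributions for which $M$ is a negative multiple of $I$.*

*(c) For GTD2 under Assumption 2.1, $\sum_k\alpha_k^3=\infty$ implies $\|\theta_k\|\to\infty$ almost surely.*

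The proof is in Appendix E. Exactness forces $X_k$ to be a martingale that keeps moving, and the random direction makes it transient. Part (c) shows that the dimension condition in Theorem 4.1(c) cannot be dropped.

### 5.3 Sampling along one trajectory

For online GTD2, one feature already suffices.

**Proposition 5.4.** *Run GTD2 with $x_k=\phi_k-\gamma\rho_k\phi_k'$ along one behavior trajectory of the two-state problem with zero rewards. Let $\theta_0\ne0$, $\lambda_0=0$ and $\eta\ge25$. There is an absolute constant $\nu_0>0$ such that, for every constant step size $0<\alpha\le\nu_0/\eta$,*

$$\liminf_{k\to\infty}\frac1k\log|\theta_k|\ge\eta\alpha^2\quad\text{almost surely.}$$

The proof is in Appendix F.

## 6 Conclusion and limitations

GTD2 converges without a nonsingular FIM, provided its step sizes decay fast enough, and we identified the exact threshold. Convergence of the mean ODE does not protect an exact linear method from slower schedules. Regularization, as in R-GTD, does give this protection.

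Our general theorems assume bounded i.i.d. samples and linear updates. They do not cover eligibility traces or vanishing step-size ratios, and we treat Markov sampling only by an example. Unboundedness in Theorems 3.2, 4.1 and 5.2 refers to the supremum, so the iterates may still return to bounded sets. When step sizes are small, divergence can be slow.

## References

[1] L. Baird. Residual algorithms: reinforcement learning with function approximation. ICML, 1995.

[2] J. Tsitsiklis and B. Van Roy. Feature-based methods for large scale dynamic programming. *Machine Learning*, 1996.

[3] R. Sutton, C. Szepesvári and H. Maei. A convergent O(n) algorithm for off-policy temporal-difference learning with linear function approximation. NIPS, 2008.

[4] R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. ICML, 2009.

[5] C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: constant step-size and iterate averaging. arXiv:1709.04073.

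[6] H. Na and D. Lee. R-GTD: a geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.

[7] H. Yu. On convergence of some gradient-based temporal-differences algorithms for off-policy learning. arXiv:1712.09652.

[8] M. Wang and D. Bertsekas. Stabilization of stochastic iterative methods for singular and nearly singular linear systems. *Mathematics of Operations Research*, 2014.

[9] J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.

[10] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[11] H. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[12] Y. Peres, S. Popov and P. Sousi. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, 2013.

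[13] J. Wang and S. Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. arXiv:2409.12135.

[14] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen and S. T. Maguluri. Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.

[15] A. Durmus et al. Tight high probability bounds for linear stochastic approximation with fixed stepsize. arXiv:2106.01257.

[16] G. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Annals of Probability*, 1991.

## Appendix A. Mathematical preliminaries

Assumptions 2.1 and 2.2 hold in Appendices A and B. We write $\mathbb E_k$ for expectation given the samples before step $k$. The positive constants $c,C$ may change between lines. A *form* means a positive semidefinite quadratic form. We use two standard facts.

**(F1)** If forms $F,G$ satisfy $\ker G\subset\ker F$, then $F\le CG$.

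**(F2)** Let $U\supset\ker H$ be an $H$-invariant subspace. Then $e^{\tau H}\to0$ on the quotient by $U$. Lyapunov's theorem gives a form $F$ with kernel $U$ and $F(e^{\tau H}y)\le e^{-2c\tau}F(y)$. Since $F(Hy)\le CF(y)$ by (F1), for large $k$ we have

$$\mathbb E_kF(y_{k+1})\le(1-c\alpha_k)F(y_k)+\alpha_k^2\,\mathbb E_kF(W_ky_k).\tag{2}$$

Let $\sigma^2$ be the form given by (F2) for $U=\ker H$. Then $\|\Pi y\|+\sigma(y)$ is a norm.

Put $k_0=0$, and let $k_{t+1}$ be the least index with $\sum_{k_t\le i<k_{t+1}}\alpha_i\ge1$. Within block $t$, put $\tau_k=\sum_{k_t\le i<k}\alpha_i$. The next lemma is the usual tracking estimate of the ODE method [10].

**Lemma A.1.** *Almost surely there are $\varepsilon_t\to0$ such that every solution of $y_{k+1}=(I+\alpha_kH_k)y_k$ satisfies, for $k_t\le k\le k_{t+1}$,*

$$\|\Pi y_k-\Pi y_{k_t}\|\le\varepsilon_tN_t,\qquad \sigma(y_k)\le e^{-c\tau_k}\sigma(y_{k_t})+\varepsilon_tN_t,\tag{3}$$

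*where $N_t=\|\Pi y_{k_t}\|+\sigma(y_{k_t})$. In particular, almost surely, if $\Pi y_k$ is bounded then $y_k-\Pi y_k\to0$.*

*Proof.* Let $\Gamma_k$ be the random matrix carrying $y_{k_t}$ to $y_k$, and let $\bar\Gamma_k$ be its mean. For large $t$, the matrices $\Gamma_k$, $\bar\Gamma_k$ and $\bar\Gamma_k^{-1}$ are bounded by a deterministic constant, and $\bar\Gamma_k=e^{\tau_kH}+O(\alpha_{k_t})$.

The martingale $\bar\Gamma_k^{-1}\Gamma_k$ starts at $I$ and has increments $\alpha_k\bar\Gamma_{k+1}^{-1}W_k\Gamma_k$. By the maximal Azuma inequality, it moves by more than $\varepsilon$ during the block with probability at most

$$C\exp(-c\varepsilon^2/\alpha_{k_t})\le C_\varepsilon\alpha_{k_t}^{m-1}.$$

These bounds are summable, because $\sum_t\alpha_{k_{t+1}}^{m-1}\le\sum_k\alpha_k^m$. Borel–Cantelli gives $\max_k\|\Gamma_k-e^{\tau_kH}\|\to0$, which implies (3).

The last claim follows from $\sigma(y_{k_{t+1}})\le(e^{-c}+\varepsilon_t)\sigma(y_{k_t})+\varepsilon_t\|\Pi y_{k_t}\|$ and (3). ∎

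## Appendix B. Proof of Theorem 3.2

Both parts use perturbed Lyapunov functions [11], with one correction for each subspace $U_i$.

**(a) Convergence.** Let $m=j_*-2$ if $j_*$ is finite. Otherwise take any $m\ge0$ with $\sum_k\alpha_k^{m+2}<\infty$. The vectors $(z,1)$ with $z\in\mathcal E$ span $\ker H$, so $\ker H\subset U_i$ for $1\le i\le m$.

For these $i$, let $F_i$ be the form given by (F2) for $U_i$. Put $F_0(y)=\|\Pi y\|^2$ and $F_{m+1}(y)=\|y\|^2$. Since $WU_{i+1}\subset U_i$, fact (F1) gives $\mathbb EF_i(W_ky)\le CF_{i+1}(y)$ for $0\le i\le m$. Hence, for large $k$ and $1\le i\le m$,

$$\mathbb E_kF_0(y_{k+1})\le F_0(y_k)+C\alpha_k^2F_1(y_k),$$

$$\mathbb E_kF_i(y_{k+1})\le(1-c\alpha_k)F_i(y_k)+C\alpha_k^2F_{i+1}(y_k).$$

Put $K=C/c$ and $L_k=\sum_{i=0}^m(K\alpha_k)^iF_i(y_k)$. For $i<m$, the contraction of term $i+1$ cancels the noise of term $i$. Since $\alpha_{k+1}\le\alpha_k$, we obtain

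$$\mathbb EL_{k+1}\le\mathbb EL_k+CK^m\alpha_k^{m+2}\,\mathbb E\|y_k\|^2.\tag{4}$$

Next apply (2) to $\sigma^2$, using $\|y\|^2\le C(\sigma^2(y)+F_0(y))$. For large $k$,

$$\mathbb E\sigma^2(y_{k+1})\le\big(1-\tfrac c2\alpha_k\big)\mathbb E\sigma^2(y_k)+\tfrac c2\alpha_k\,\mathbb EF_0(y_k).$$

The sequence $\mathbb EF_0(y_k)$ is nondecreasing, because $\Pi y_k$ is a martingale. By induction, $\mathbb E\sigma^2(y_k)\le\max\{C,\mathbb EF_0(y_k)\}$. Therefore $\mathbb E\|y_k\|^2\le C(1+\mathbb EL_k)$, and (4) gives

$$1+\mathbb EL_{k+1}\le(1+C\alpha_k^{m+2})(1+\mathbb EL_k).$$

Thus $\Pi y_k$ is bounded in $L^2$. It converges almost surely and in $L^2$, and its limit has mean $\Pi y_0$. By Lemma A.1, $y_k$ has the same limit.

**(b) Possible limits.** Define forms recursively by

$$Q_0(y)=\|\Pi y\|^2,\qquad G_i(y)=\mathbb EQ_i(W_ky),\qquad Q_{i+1}(y)=\int_0^\infty e^{-\tau}G_i(e^{\tau H}y)\,d\tau .$$

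The integrals converge because $e^{\tau H}$ is bounded. By induction, $\ker Q_i=U_i$.

For $i\ge1$, the derivative of $Q_i(e^{\tau H}y)$ at $\tau=0$ is $Q_i(y)-G_{i-1}(y)$. Expanding $Q_i(y_{k+1})$ and dropping the nonnegative term $\alpha_k^2Q_i(Hy_k)$ gives

$$\mathbb E_kQ_i(y_{k+1})\ge Q_i(y_k)+\alpha_k\big(Q_i-G_{i-1}\big)(y_k)+\alpha_k^2G_i(y_k).$$

Also $\mathbb E_kQ_0(y_{k+1})=Q_0(y_k)+\alpha_k^2G_0(y_k)$.

Fix any $m\ge1$ and put $\Lambda_k=\sum_{i=0}^m\alpha_k^iQ_i$. The $G_i$ terms telescope to a nonnegative remainder, so

$$\mathbb E_k\Lambda_k(y_{k+1})\ge\Lambda_k(y_k)+\sum_{i=1}^m\alpha_k^{i+1}Q_i(y_k).\tag{5}$$

Let $T$ be the first time that $\|y_k\|>R$. The stopped process $y_{k\wedge T}$ is bounded by a deterministic constant. For $k<T$,

$$0\le\Lambda_k(y_{k+1})-\Lambda_{k+1}(y_{k+1})\le C\sum_{i=1}^m(\alpha_k^i-\alpha_{k+1}^i),$$

and the right side is summable in $k$. Summing (5) up to $T$ therefore yields

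$$\mathbb E\sum_{k<T}\alpha_k^{i+1}Q_i(y_k)<\infty\qquad(1\le i\le m).$$

Moreover, the bounded martingale $\Pi y_{k\wedge T}$ converges.

Let $R$ and $m$ range over the positive integers, and apply Lemma A.1. Almost surely on the event $\sup_k\|y_k\|<\infty$, we get $y_k\to y_\infty=(z_\infty,1)\in\ker H$ and

$$\sum_k\alpha_k^{i+1}Q_i(y_k)<\infty\quad\text{for all } i\ge1.$$

If $j(z_\infty)=i+1$ is finite, then $Q_i(y_k)\to Q_i(y_\infty)>0$. Hence $\sum_k\alpha_k^{i+1}<\infty$. ∎

## Appendix C. Proof of Theorem 4.1

**The ODE.** The mean ODE of GTD2 is

$$\dot\theta=-M^\top\lambda,\qquad\dot\lambda=\eta(M\theta+b-B\lambda),$$

and its equilibria are $\Theta\times\{\lambda^*\}$. For any $\theta^*\in\Theta$,

$$\frac d{d\tau}\Big(\|\theta-\theta^*\|^2+\tfrac1\eta\|\lambda-\lambda^*\|^2\Big)=-2(\lambda-\lambda^*)^\top B(\lambda-\lambda^*).$$

A trajectory with $\lambda\equiv\lambda^*$ is an equilibrium. By LaSalle's principle, every trajectory has an equilibrium as a limit point. The weighted distance to that point is nonincreasing, so the trajectory converges. This verifies Assumption 2.2.

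For $v\in\ker M$, the quantity $v^\top\theta$ is conserved. Hence

$$\Pi(\theta,\lambda,1)=(\operatorname{proj}_\Theta\theta,\lambda^*,1),\qquad \Pi(\theta,\lambda,0)=(\operatorname{proj}_{\ker M}\theta,0,0).$$

If $W$ comes from a sample with vectors $\phi,x$, then for any $y$ with second block $\lambda$,

$$v^\top(Wy)_\theta=(v^\top x)(\phi^\top\lambda),\qquad v\in\ker M.\tag{6}$$

**The orders.** By (6), all equilibria have order 2 when $j=2$, and none has order 2 when $j=3$. Assume $j=3$.

For nonzero $v\in\ker M$, choose a state $s_v$ maximizing $|\phi(s)^\top v|$. The maximum is positive because $\Phi$ has full column rank. Since $\gamma<1$,

$$\mathbb E[x_k^\top v\mid s_k=s_v]=(\Phi v)(s_v)-\gamma(P^\pi\Phi v)(s_v)\ne0.$$

So some sample from $s_v$ has $x^\top v\ne0$. Call its noise matrix $W$. Let $W'$ come from any sample from $s_v$, with TD error $\delta'$. For an equilibrium $y=(\theta,\lambda^*,1)$ we have $Hy=0$, and (6) gives

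$$v^\top(WW'y)_\theta=\eta\,(v^\top x)\,\|\phi(s_v)\|^2\big(\delta'(\theta)-\phi(s_v)^\top\lambda^*\big).$$

If $y$ has order greater than 3, it follows that $\delta'(\theta)=\phi(s_v)^\top\lambda^*$ for every nonzero $v\in\ker M$ and every sample from $s_v$.

This is impossible with noisy rewards. It also cannot hold at two distinct points $\theta,\tilde\theta\in\Theta$. Indeed, for $v=\theta-\tilde\theta$ it would give $x^\top v=0$ for every sample from $s_v$. So all equilibria but at most one have order $j$.

**(a) and (b).** These now follow from Theorem 3.2. By Lemma A.1, unbounded $y_k$ forces unbounded $\Pi y_k$, and hence unbounded $\theta_k$.

**(c).** Here $\theta^\pi$ solves the PBE, so $j=3$. Every sampled update vanishes at $(\theta^\pi,0)$, so this equilibrium has infinite order and is the exceptional one. It suffices to prove that the iterates are bounded.

Let the unit vector $v$ span $\ker M$. The sequence $\tilde y_k=(\theta_k-\theta^\pi,\lambda_k,0)$ solves the homogeneous recursion. Put $X_k=v^\top(\theta_k-\theta^\pi)$ and $\sigma_k=\sigma(\tilde y_k)$, so that $\|\Pi\tilde y_k\|=|X_k|$. Consider only blocks late enough that $\varepsilon_t\le(1-e^{-c})/6$.

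If $\sigma_{k_t}>|X_{k_t}|$ for all such $t$, then (3) gives $\sigma_{k_{t+1}}\le(e^{-c}+2\varepsilon_t)\sigma_{k_t}$, and $\tilde y_k\to0$.

Otherwise $\sigma_{k_t}\le|X_{k_t}|$ for some such $t$. Then (3) gives

$$\sigma_{k_{t+1}}\le(e^{-c}+2\varepsilon_t)|X_{k_t}|\le(1-2\varepsilon_t)|X_{k_t}|\le|X_{k_{t+1}}|.$$

So the inequality persists at all later block boundaries. By (3) again, $\sigma_k\le2|X_k|$ for all large $k$.

Fix a large deterministic $m$, and stop the martingale $(X_k)_{k\ge m}$ at the first time that $\sigma_k>2|X_k|$. Before that time,

$$|X_{k+1}-X_k|\le C\alpha_k|X_k|\le|X_k|/2.$$

The stopped martingale therefore keeps the sign of $X_m$, and so converges almost surely. In the second case above it is never stopped for some $m$. Hence $X_k$ is bounded, and Lemma A.1 shows that $\tilde y_k$ is bounded. ∎

## Appendix D. Proof of Theorem 5.2

After multiplication by $\det A(d)$, exactness is a polynomial identity in $d$. It therefore holds for every $d$ at which $A(d)$ is invertible, and these $d$ are dense.

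Form $H$, $\Pi$, $\mathcal W$ and $U_i$ at $d_0$. Put $V_0=\mathbb R^{n+1}$ and $V_m=U_1\cap\dots\cap U_m$. Then

$$V_{m+1}=U_1\cap\{y:WH^iy\in V_m\ \text{ for all } W\in\mathcal W,\ i\ge0\}.$$

This decreasing chain is constant once two consecutive terms agree. So $V:=V_{n+1}$ equals $V_{n+2}$. It follows that $V$ is invariant under $H$ and every $W\in\mathcal W$, and that $\Pi WV=0$.

Each mean matrix $H(d)$ lies in the convex hull of $H+\mathcal W$ and has zero last row. With $V'=V\cap(\mathbb R^n\times\{0\})$, we obtain

$$H(d)V\subset V',\qquad\Pi H(d)V=0 .$$

Choose $d$ with $A(d)$ invertible. Then $H(d)V'=V'$, so $\Pi V'=0$. Since $\ker H\cap\ker\Pi=\{0\}$, the matrix $H=H(d_0)$ is invertible on $V'$. The same is then true of $H(d)$ for all $d$ near $d_0$.

Suppose an equilibrium $z$ has order greater than $n+2$. Then $y=(z,1)\in V$, and we may define

$$y(d)=y-\big(H(d)|_{V'}\big)^{-1}H(d)y .$$

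This vector is continuous in $d$ near $d_0$, has last coordinate 1, and lies in $\ker H(d)$. Its $\theta$-part solves the PBE on a dense set of such $d$, and by continuity at all of them. This contradicts essential singularity.

So every order is at most $n+2$, and Theorem 3.2(b) gives unboundedness. ∎

## Appendix E. Proof of Theorem 5.3

Negative powers of the norm are a standard tool for proving transience of martingales; see [12]. We need an inequality of this kind that holds for jumps of every size.

**Lemma E.1.** *Let $q=200$, and let $f_1,\dots,f_4\in\mathbb R^q$ sum to zero. Let $J$ be uniform on $\{1,\dots,4\}$, let $u$ be an independent uniform unit vector, and put $\Delta=(f_J^\top u)u$. For every $X\ne0$,*

$$\mathbb E\frac{\|X\|^2}{\|X+\Delta\|^2}\le1-\frac15\,\mathbb E\frac{\|\Delta\|^2}{\|X\|^2+\|\Delta\|^2}.$$

*Proof.* By scaling, assume $\|X\|=1$. Put $t=u^\top X$, $a=f_J^\top u$, $S=1+a^2$ and $\kappa=\mathbb E[a^2/S\mid u]$. Then $\|X+\Delta\|^2=S+2at\ge1-t^2$, and

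$$\frac1{S+2at}=\frac1S-\frac{2at}{S^2}+\frac{4a^2t^2}{S^2(S+2at)}.$$

We claim that $|\mathbb E[a/S^2\mid u]|\le3\kappa$. If all four values of $|a|$ are at most 1, this follows from $\mathbb E[a\mid u]=0$ and $|a/S^2-a|\le2a^2/S$. Otherwise $\kappa\ge1/8$, while $|a|/S^2\le3\sqrt3/16<3/8$ for every real $a$. Therefore

$$\mathbb E\big[\|X+\Delta\|^{-2}\mid u\big]\le1-\kappa+\kappa\Big(6|t|+\frac{4t^2}{1-t^2}\Big).\tag{7}$$

Next we show that $\|\kappa\|_{L^2}\le\sqrt3\,\mathbb E\kappa$. For $f_i\neq0$, the variable $Y=(f_i^\top u)^2$ satisfies $\mathbb EY^2\le3(\mathbb EY)^2$. Put $h=Y/(1+Y)$ and $\mu=\mathbb Eh/\mathbb EY$. The variable $h-\mu Y$ has mean zero. As a function of $Y$, it changes sign once, from positive to negative, while $h+\mu Y$ is increasing. Hence $\mathbb E[(h-\mu Y)(h+\mu Y)]\le0$, which gives $\mathbb Eh^2\le3(\mathbb Eh)^2$. Averaging over $i$ with Minkowski's inequality proves the bound on $\kappa$.

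Finally, $\mathbb Et^2=1/q$. The variable $t^2/(1-t^2)$ is distributed as a ratio $\chi_1^2/\chi^2_{q-1}$ of independent variables, so its second moment is $3/((q-3)(q-5))$. By Cauchy–Schwarz, the last term of (7) has mean at most

$$\sqrt3\left(\frac6{\sqrt{200}}+4\sqrt{\frac3{197\cdot195}}\right)\mathbb E\kappa\le\frac45\,\mathbb E\kappa .\qquad∎$$

**The martingale.** Let $A^{(1)},\dots,A^{(4)}\in\mathbb R^{p\times p}$ be the method's matrices on the two-state problem, one for each state–action pair. In the large MDP, $\phi_k$ and $\rho_k\phi_k'$ are multiples of the current direction $u_k$. So the update is

$$Z_{k+1}=Z_k+\alpha_kA^{(J_k)}Z_ku_ku_k^\top,$$

with $J_k$ and $u_k$ independent and uniform.

For the two-state problem with unit rewards and uniform $d$, we have $M=0$ and $b=3/2$, so the PBE is unsolvable. By the first paragraph of Appendix D, the matrix $\sum_iA^{(i)}$ is singular. Let $w$ be a nonzero left null vector. For TD(0) and GTD2, the first row of this matrix vanishes, so we may take the first coordinate vector.

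The increment $\Delta_k=X_{k+1}-X_k$ has the form in Lemma E.1, with $f_i=\alpha_kZ_k^\top A^{(i)\top}w$. Thus $X_k\neq0$ almost surely, and

$$\mathbb E_k\|X_{k+1}\|^{-2}\le\|X_k\|^{-2}-\frac15\,\mathbb E_k\frac{\|\Delta_k\|^2}{\|X_k\|^2(\|X_k\|^2+\|\Delta_k\|^2)}.\tag{8}$$

**(a).** The bounded random vector $\Xi(Z)=(\Delta_0,\dots,\Delta_{p-1})$ depends linearly on $Z=Z_0$. We claim that $\Xi(Z)=0$ almost surely implies $Z^\top w=0$.

Choose a positive distribution of $\ell$ for which the two-state mean matrix $A'$ is invertible. It has the same null events over $p$ steps, so $\Xi(Z)=0$ under it too. Taking means gives

$$w^\top A'\big(I+\tfrac\alpha qA'\big)^iZ=0\qquad(0\le i<p).$$

Hence $w^\top A'^{\,i}Z=0$ for $1\le i\le p$. By Cayley–Hamilton, $I$ is a linear combination of these powers of $A'$, which proves the claim.

By (F1), $\|\Xi(Z)\|_{L^2}\ge c\|Z^\top w\|$. The variables $\Xi(Z)$ form a finite-dimensional space, so $\|\Xi(Z)\|_{L^\infty}\le C\|\Xi(Z)\|_{L^2}$. These two bounds give $\delta>0$ with the following property. From any $Z_k$, with probability at least $\delta$, one of the next $p$ increments has norm at least $\delta\|X_k\|$.

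At the first such increment $\Delta_i$, we have $\|X_i\|\le(1+p\delta)\|X_k\|$. The fraction in (8) at time $i$ is then at least $c\|X_k\|^{-2}$. Summing (8) over $p$ steps gives

$$\mathbb E\|X_{k+p}\|^{-2}\le(1-c)\,\mathbb E\|X_k\|^{-2}.$$

So $\mathbb E\|X_k\|^{-2}\le Ce^{-ck}$, with $c>0$ independent of $Z_0$. Markov's inequality and Borel–Cantelli prove (a).

**(b).** Under the new distribution, the first $k$ samples have density at most $(1+\varepsilon)^k$ relative to the old one. So $\mathbb E\|X_k\|^{-2}\le C(1+\varepsilon)^ke^{-ck}$, which decays exponentially for small $\varepsilon$.

**(c).** By (8), $\|\theta_k\|^{-2}$ is a nonnegative supermartingale. Hence $\|\theta_k\|$ converges almost surely to a limit in $(0,\infty]$.

The ODE analysis in Appendix C uses only $B\succ0$, so it applies here with $\Theta=\mathbb R^q$ and $\lambda^*=0$. For $y=(\theta,0,1)$ with $\theta\neq0$,

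$$(WWy)_\theta=-\eta\|\phi\|^2(x^\top\theta)\,x,$$

which is nonzero for some sample. So every nonzero equilibrium has order 3.

If the limit of $\|\theta_k\|$ were finite, Lemma A.1 and Theorem 3.2(b) would force $\theta_k\to0$. This contradicts positivity of the limit. ∎

## Appendix F. Proof of Proposition 5.4

Along the trajectory, the states $\ell_1,\ell_2,\dots$ are independent and uniform. The scalar $\zeta_k=\phi_kx_k$ is a function of $(\ell_k,\ell_{k+1})$:

$$\zeta(1,1)=1,\qquad\zeta(2,1)=4,\qquad\zeta(1,2)=-\tfrac73,\qquad\zeta(2,2)=-\tfrac83 .$$

Thus $\mathbb E\zeta_k=0$ and $\mathbb E[\zeta_k\zeta_{k+1}]=-5/3$ for $k\geq1$.

Put $\nu=\eta\alpha\le1/4$ and $h_k=\lambda_k/\theta_k$. Then

$$\theta_{k+1}=(1+\alpha\zeta_kh_k)\theta_k,\qquad h_{k+1}=\frac{(1-\nu\ell_k^2)h_k-\nu\zeta_k}{1+\alpha\zeta_kh_k}.$$

The bound $|h_k|\le5$ is preserved. Indeed, the denominator is at least $1-5\alpha|\zeta_k|\ge4/5$. Since $2|\zeta_k|\le5\ell_k^2$ and $25\alpha\le\nu$, the numerator has modulus at most $5-\nu|\zeta_k|\le5(1-5\alpha|\zeta_k|)$.

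Rearranging gives

$$h_{k+1}-h_k=-\nu\zeta_k-\nu\ell_k^2h_k-\alpha\zeta_kh_kh_{k+1}=-\nu\zeta_k+O(\nu|h_k|).\tag{9}$$

All $O(\cdot)$ constants here are absolute. Write $\langle\cdot\rangle$ for the average over the first $N$ steps. We omit terms that vanish almost surely as $N\to\infty$.

The variable $h_{k-1}$ depends only on $\ell_0,\dots,\ell_{k-1}$. For bounded $f$, the even and the odd terms of $\zeta_kf(h_{k-1})$ therefore form two bounded martingale difference sequences. So $\langle\zeta_kf(h_{k-1})\rangle=0$. By (9), both $\langle\zeta_kh_k\rangle$ and $\langle\zeta_kh_k^2h_{k+1}\rangle$ are $O(\nu)$.

Telescoping $h_k^2$ with (9) now gives

$$0=\langle h_{k+1}^2-h_k^2\rangle=-2\nu\langle\ell_k^2h_k^2\rangle+O(\nu^2),$$

so $\langle h_k^2\rangle=O(\nu)$. Using (9) once more,

$$\langle\zeta_kh_k\rangle=\langle\zeta_k(h_k-h_{k-1})\rangle=\tfrac53\nu+O(\nu^{3/2}).$$

Finally,

$$\frac1N\log|\theta_N|=\alpha\langle\zeta_kh_k\rangle+O\big(\alpha^2\langle h_k^2\rangle\big)=\alpha\nu\big(\tfrac53+O(\sqrt\nu)\big).$$

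This exceeds $\alpha\nu=\eta\alpha^2$ once $\nu$ is small. ∎

## Appendix G. Explicit comparison with earlier work

**1. Singular systems.** Na and Lee [6] obtain a unique limit by changing the algorithm. Yu [7] treats constant and slowly decreasing step sizes for constrained iterates. Our results show that, in the singular regime, such constraints cannot simply be removed. Wang and Bertsekas [8] study divergence and stabilization for iterations driven by estimates that converge to a singular system. We study fresh samples and find the exact step-size threshold. In [13], singularity comes from dependent features, so null directions do not affect the sampled TD error. Here they always do.

**2. Step-size thresholds.** For a unique stable equilibrium, the admissible polynomial schedules are governed by the moments of the noise [10, 14], and bounded i.i.d. noise allows all of them. Our thresholds arise with bounded noise and come from the subspaces $U_i$. Noise-driven motion along a manifold of equilibria is classical in diffusion limits [16]. Theorem 3.2 gives an infinite-horizon, almost sure criterion, including cases where noise reaches the manifold only after several passes through the stable directions.

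**3. Constant step sizes.** For Hurwitz systems, no single step size suits all problems [5], and a fixed step size can leave high moments unbounded [15]. Each such problem is still mean-square stable once the step size is small enough. In Theorem 5.3(a), the problem is fixed before the method and step size are chosen, and almost every sample path diverges.
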